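# TIKHONOV-UNIFORM CONVERGENCE OF THE SEMISMOOTH NEWTON METHOD FOR ELLIPTIC CONTROL WITH $L^1$-COST AND REGULAR SWITCHING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The semismooth Newton method for box-constrained elliptic control with $L^1$-cost is known to converge locally superlinearly for each fixed Tikhonov parameter $\alpha>0$. For smooth domains, coefficients and bounds, and data in $L^q$ with $q\ge2$ larger than the dimension, we determine when the method contracts uniformly as $\alpha\to0$. This happens exactly when the adjoint state of the limit problem has no critical point on its switching set. In that case the states converge locally in $L^q$ with Q-order $2-1/q$, and Q-quadratically for Hölder continuous desired states. Radius and constant are independent of all small $\alpha\ge0$, and both orders are sharp. Under the same condition we obtain an estimate that is also uniform in the mesh size, for sufficiently accurate variational discretizations, and an $\alpha$-independent iteration bound for a globalized method.

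**Keywords:** optimal control, sparsity, semismooth Newton, primal-dual method, vanishing regularization, quadratic convergence.

## 1. Introduction

We study how Newton's method for sparse optimal control behaves when the quadratic control cost tends to zero. The model problem is

$$
\left\{\begin{array}{l}\text{minimize }\ \frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}\ \text{ over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\[2pt] \text{subject to }\ Ay=u+f,\quad a\le u\le b\ \text{ a.e. in }\Omega,\end{array}\right.\tag{$\mathcal P_\alpha$}
$$

with $\alpha\ge0$ and $\beta>0$. Throughout, $\Omega\subset\mathbb R^n$ is a bounded smooth domain, and $A:H_0^1(\Omega)\to H^{-1}(\Omega)$ is an invertible, uniformly elliptic second-order operator with coefficients in $C^\infty(\bar\Omega)$. The bounds $a,b\in C^2(\bar\Omega)$ satisfy $a<0<b$ on $\bar\Omega$. Finally, $y_d,f\in L^q(\Omega)$, where $2\le q<\infty$ and $q>n$.

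Stadler [12] proposed $(\mathcal P_\alpha)$ for the placement of actuators and solved it by a semismooth Newton method, equivalently a primal-dual active set method. His main result [12, Theorem 11] is local superlinear convergence for fixed $\alpha>0$. In that application $\alpha$ is an auxiliary parameter that is meant to be small. The theorem gives no control over this regime. The generalized derivative contains the factor $1/\alpha$, and the function being linearized becomes discontinuous in the limit.

For fixed $\alpha>0$, much more is known. The general theory is in [7, 13], where [13] also gives convergence orders under a measure condition. Mesh independence is treated in [8] and semilinear sparse problems in [3]. Hinze and Vierling [10] obtain order $3/2$ under a nondegeneracy condition, and they report numerical evidence that the region of fast convergence shrinks with $\alpha$. D. Wachsmuth [14] proves global and locally superlinear convergence of a damped dual method. For $\alpha=\beta=0$, D. and G. Wachsmuth [15] prove local superlinear convergence of a Newton method, assuming that the gradient of the adjoint state does not vanish on the switching set. This is the closest work to ours. To our knowledge, none of these results gives a radius or rate that is uniform as $\alpha\to0$.

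Let $\bar p_0$ be the optimal adjoint state of $(\mathcal P_0)$, and consider the condition

$$\nabla\bar p_0\neq0\quad\text{on }\{|\bar p_0|=\beta\}.\tag{R}$$

Our main result, Theorem 7, is the following alternative for the unmodified method of [12].

- If (R) holds, the states satisfy $\|y^{k+1}-\bar y_\alpha\|_{L^q}\le C\|y^k-\bar y_\alpha\|_{L^q}^\gamma$ in a ball of radius $\rho$ around the optimal state $\bar y_\alpha$. Neither $C$ nor $\rho$ depends on $\alpha\in[0,\alpha_0]$. Here $\gamma=2$ if $y_d$ is locally Hölder continuous, and $\gamma=2-1/q$ otherwise.
- If (R) fails, there is no radius and no factor below one for which the Newton step contracts the $L^q$-error of the state uniformly as $\alpha\to0$.

Under (R), we also make the estimate uniform in the mesh size, assuming standard approximation properties (Theorem 10). Moreover, a safeguarded method reaches accuracy $\varepsilon$ from every admissible control in $k_0+O(\log\log(1/\varepsilon))$ steps, uniformly for small $\alpha\ge0$ (Theorem 11). Condition (R) holds for an open and dense set of desired states. Our smoothness assumptions are stronger than those of [12], and $\alpha_0,\rho,C,k_0$ depend on the remaining data.

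The usual analysis estimates the Newton remainder pointwise, which loses a factor $1/\alpha$. We instead write the control law as an average of step functions and estimate the remainder in a dual Sobolev norm. This retains a cancellation between the two edges of the thin inactive set.

Section 2 recalls the optimality conditions, and Section 3 collects properties of the solutions. The convergence results are proved in Section 4. The examples in Section 5 address their sharpness.

## 2. First-order optimality system

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, $r'$ for the conjugate exponent, and $K=A^{-1}$, $K^\star=A^{-\star}$. For $1<r<\infty$, both operators map $L^r$ isomorphically onto $W^{2,r}\cap W_0^{1,r}$ [6, Chapter 9]. The embedding $W^{2,q}\subset C^1(\bar\Omega)$ is compact. Constants $C$ never depend on $\alpha$. We set

$$s=\begin{cases}\infty&\text{if $y_d$ is locally Hölder continuous in }\Omega,\\ q&\text{otherwise,}\end{cases}\qquad\gamma=2-\frac1s .$$

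Let $U_{ad}=\{u\in L^2:a\le u\le b\}$ and

$$Y(u)=K(u+f),\qquad P(y)=K^\star(y_d-y),\qquad j_\alpha(v)=\tfrac\alpha2v^2+\beta|v|.$$

The reduced functional $J_\alpha(u)=\frac12\|Y(u)-y_d\|_2^2+\int j_\alpha(u)$ is strictly convex, because $K$ is injective. For every $\alpha\ge0$ it therefore has a unique minimizer $\bar u_\alpha$ on the weakly compact set $U_{ad}$. Put $\bar y_\alpha=Y(\bar u_\alpha)$ and $\bar p_\alpha=P(\bar y_\alpha)$.

With $H=\chi_{(0,\infty)}$, $c_{+1}=b$ and $c_{-1}=-a$, define

$$\psi_\alpha(p)=\sum_{\sigma=\pm1}\sigma c_\sigma\int_0^1H(\sigma p-\beta-\alpha\theta c_\sigma)\,d\theta.\tag{1}$$

For $\alpha>0$ the summands equal $\sigma\min(c_\sigma,\max(0,(\sigma p-\beta)/\alpha))$, so this is the control law in [12, (30)]. For every $\alpha\ge0$, the value $\psi_\alpha(p)(x)$ maximizes $v\mapsto p(x)v-j_\alpha(v)$ over $[a(x),b(x)]$. It is the only maximizer unless $\alpha=0$ and $p(x)=\sigma\beta$. In that case the maximizers fill the interval between $0$ and $\sigma c_\sigma(x)$.

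The optimality conditions are well known [12, 16].

**Theorem 1.** *A control $u\in U_{ad}$ solves $(\mathcal P_\alpha)$ if and only if, with $p=P(Y(u))$, the value $u(x)$ maximizes $v\mapsto p(x)v-j_\alpha(v)$ over $[a(x),b(x)]$ for almost every $x$.*

Expanding the square in $J_\alpha$ gives, for $u\in U_{ad}$,

$$J_\alpha(u)-J_\alpha(\bar u_\alpha)=\tfrac12\|K(u-\bar u_\alpha)\|_2^2+D_\alpha(u),\tag{2}$$

where

$$D_\alpha(u):=\int_\Omega j_\alpha(u)-j_\alpha(\bar u_\alpha)-\bar p_\alpha(u-\bar u_\alpha)\,dx\ \ge0 .$$

## 3. Properties of solutions of $(\mathcal P_\alpha)$

The set $Y(U_{ad})$ is bounded in $C^1(\bar\Omega)$. Interpolation between $L^2$ and $L^\infty$ therefore gives

$$\|K(u-v)\|_q\le C\|K(u-v)\|_2^{2/q}\qquad(u,v\in U_{ad}).\tag{3}$$

**Lemma 2.** *(a) If $\tilde u$ minimizes over $U_{ad}$ a functional that differs from $J_\alpha$ by at most $\varepsilon$ on $U_{ad}$, then $\|Y(\tilde u)-\bar y_\alpha\|_q\le C\varepsilon^{1/q}$. In particular,*
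$$\|\bar y_\alpha-\bar y_{\alpha'}\|_q+\|\bar p_\alpha-\bar p_{\alpha'}\|_{C^1(\bar\Omega)}\le C|\alpha-\alpha'|^{1/q}.$$

*(b) For every open $\Omega'\Subset\Omega$, the set $P(Y(U_{ad}))$ is bounded in $W^{2,s}(\Omega')$.*

*Proof:* We have $J_\alpha(\tilde u)-J_\alpha(\bar u_\alpha)\le2\varepsilon$, so (a) follows from (2) and (3). For $s=q$, part (b) is the mapping property of $K^\star$. For $s=\infty$, the functions $y_d-Y(u)$ are bounded in a Hölder norm on a neighborhood of $\overline{\Omega'}$. The interior Schauder estimate [6, Chapter 6] then bounds $P(Y(u))$ in $C^2(\overline{\Omega'})$. ∎

**Definition 3.** *A function $p\in C^1(\bar\Omega)$ that vanishes on $\partial\Omega$ is called regular if $\nabla p\ne0$ on $\{|p|=\beta\}$.*

Thus (R) says that $\bar p_0$ is regular. For $\beta=0$, this condition is used in [5, 15]. Under (R) the set $\{|\bar p_0|=\beta\}$ is null, so $\bar u_\alpha=\psi_\alpha(\bar p_\alpha)$ for all $\alpha\ge0$. The next lemma only indicates the scope of (R) and is not used later.

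**Lemma 4.** *Let $X=L^q(\Omega)$ or $X=C^1(\bar\Omega)$. The set of $y_d\in X$ for which (R) holds is open and dense in $X$.*

*Proof:* By Lemma 2(a), $\bar p_0\in C^1(\bar\Omega)$ depends continuously on $y_d$. This proves openness.

For density, fix $y_d\in X$ and $\varepsilon>0$, and let $E=\{|\bar p_0|=\beta\}$. Consider $w\in C_c^\infty(\Omega)$ with $w\neq0$ a.e. on $E$, and put $p_t=\bar p_0+tw$. As $t\downarrow0$, the controls $\psi_0(p_t)$ converge pointwise to a control $u_w$. It equals $\bar u_0$ a.e. outside $E$, and $\sigma c_\sigma H(\sigma w)$ on $\{\bar p_0=\sigma\beta\}$.

On $E$, the control $\bar u_0$ is a pointwise convex combination of the two possible values of $u_w$. Characteristic functions are weakly dense among $[0,1]$-valued functions, and every measurable sign pattern on $E$ is a limit in measure of functions $\operatorname{sign}w$. Since $K:L^q\to X$ is compact, we can choose $w$ and then a small $t>0$ with

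$$\|K(\psi_0(p_t)-\bar u_0)\|_X+\|tA^\star w\|_X<\varepsilon.$$

For each $\sigma$, the sets $\{p_t=\sigma\beta,\ w\ne0\}$ are disjoint for different $t$. Hence we may also assume that $\{|p_t|=\beta\}$ is null.

Now approximate $A^\star p_t=y_d-\bar y_0+tA^\star w$ in $X$ by $\xi\in C^\infty(\bar\Omega)$. By Sard's theorem, the smooth function $p=K^\star\xi$ is regular after $\xi$ is multiplied by a suitable factor arbitrarily close to one. As $\xi\to A^\star p_t$, dominated convergence gives $\psi_0(p)\to\psi_0(p_t)$ in $L^q$. So $\tilde y_d=\xi+Y(\psi_0(p))$ can be brought within $2\varepsilon$ of $y_d$ in $X$. By Theorem 1, its optimal adjoint state for $\alpha=0$ is $p$. ∎

## 4. Primal-dual active set method

We regard the generalized derivative of $\psi_\alpha$ as a nonnegative measure:

$$
m_\alpha(p)=\frac1\alpha\sum_\sigma\chi_{\{0\le\sigma p-\beta<\alpha c_\sigma\}}\,dx\quad(\alpha>0),\qquad
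m_0(p)=\sum_\sigma\frac{c_\sigma}{|\nabla p|}\,\mathcal H^{n-1}\big|_{\{\sigma p=\beta\}} .
$$

The second definition requires $p$ to be regular.

Suppose a finite signed measure $\mu$ satisfies $|\int\varphi\,d\mu|\le L\|\varphi\|_{W^{2,q'}}$ for all $\varphi\in W^{2,q}$. Then $(K\mu,v)=\int K^\star v\,d\mu$, $v\in L^q$, defines $K\mu\in L^q$, and $\|K\mu\|_q\le CL$.

**Algorithm 1** (semismooth Newton).

1. Choose $y^0\in L^q$, for instance $y^0=Y(u^0)$. Set $p^0=P(y^0)$ and $k=0$.
2. Solve the linear system
$$y^{k+1}=Y(u^{k+1}),\quad p^{k+1}=P(y^{k+1}),\quad u^{k+1}=\psi_\alpha(p^k)+(p^{k+1}-p^k)\,m_\alpha(p^k).$$
3. Increase $k$ by one and repeat Step 2.

We write $y^{k+1}=N_\alpha(y^k)$. For $\alpha>0$, Step 2 imposes $\alpha u^{k+1}=p^{k+1}-\sigma\beta$ on $\{0\le\sigma p^k-\beta<\alpha c_\sigma\}$ and fixes $u^{k+1}$ at $a$, $0$ or $b$ elsewhere. This is the method of [12, Algorithms 1 and 2]. For $\alpha=0$, it is the analogue of the method in [15].

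### 4.1. Semismoothness uniformly in $\alpha$

Fix a regular function $p_*$ and an open set $\Omega'$ with $\{|p_*|=\beta\}\subset\Omega'\Subset\Omega$. Let $\mathcal L$ consist of the functions in $C(\bar\Omega)$ that are Lipschitz on $\Omega'$, with

$$\|v\|_{\mathcal L}=\|v\|_\infty+\|\nabla v\|_{L^\infty(\Omega')}.$$

Lipschitz functions are admitted in order to cover finite elements. As in [15, Lemma 3.6], we represent level sets locally as graphs. The average in (1) allows us to do so for all small $\alpha$ at once.

**Lemma 5.** *There are $\delta,\alpha_1,C>0$ with the following property. Let $0\le\alpha\le\alpha_1$, and let $p,\bar p\in\mathcal L$ have distance at most $\delta$ from $p_*$. If $\alpha=0$, assume also that they belong to $C^1(\bar\Omega)$ and vanish on $\partial\Omega$; they are then regular. Put*
$$e=p-\bar p,\qquad\mathcal R=\psi_\alpha(p)-\psi_\alpha(\bar p)-e\,m_\alpha(p).$$

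*(a) For $\varphi\in\mathcal L$,*
$$\int|\varphi|\,dm_\alpha(p)\le C\|\varphi\|_{W^{1,1}(\Omega')},\qquad\int|\varphi|\,|\psi_\alpha(p)-\psi_\alpha(\bar p)|\le C\|e\|_\infty\|\varphi\|_{W^{1,1}(\Omega')}.$$

*(b) For $\varphi\in W^{2,q}(\Omega)$ and $\hat p\in\mathcal L\cap W^{2,s}(\Omega')$,*
$$\Big|\int\varphi\,d\mathcal R\Big|\le C\|e\|_\infty\Big(\|e\|_{\mathcal L}+\|\bar p-\hat p\|_{\mathcal L}+(1+\|\hat p\|_{W^{2,s}(\Omega')})\|e\|_\infty^{1-1/s}\Big)\|\varphi\|_{W^{2,q'}}.$$

*(c) For $V=H^1(\Omega)$ or $V=L^\infty(\Omega)$, and all $\varphi\in V$,*
$$\int\varphi\,\big(\psi_\alpha(\bar p+\varphi)-\psi_\alpha(\bar p)\big)\le C\|\varphi\|_V^2.$$

*Proof:* All quantities are sums over $\sigma=\pm1$, and the two terms are treated in the same way. We consider only the term $\sigma=1$, keep the notation $\psi_\alpha,m_\alpha,\mathcal R$ for it, and write $c=c_{+1}$.

*Step 1: localization.* Cover the compact set $\{p_*=\beta\}$ by finitely many cylinders $Z=Q\times(-l,l)\Subset\Omega'$. Each has its own orthonormal coordinates $(x',t)$, and $Q$ is a ball (a point if $n=1$). We choose the cylinders and $\kappa>0$ such that

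$$\partial_tp_*\ge2\kappa\ \text{ in }Z,\qquad\pm(p_*-\beta)\ge2\kappa\ \text{ on }Q\times\{\pm l\}.$$

After decreasing $\kappa$, there are nonnegative $\zeta_Z\in C_c^\infty(Z)$ whose sum is one on $S=\{|p_*-\beta|\le2\kappa\}$. Choose $\delta+\alpha_1\|c\|_{\mathcal L}\le\kappa$, and for $\theta\in[0,1]$ set

$$g_\theta=p-\beta-\alpha\theta c,\qquad\bar g_\theta=\bar p-\beta-\alpha\theta c.$$

Outside $S$, both functions have the sign of $p_*-\beta$ and modulus larger than $\kappa$. Hence $m_\alpha(p)$ and $\psi_\alpha(p)-\psi_\alpha(\bar p)$ are concentrated on $S$.

On each line $\{x'\}\times(-l,l)$, both functions increase with slope at least $\kappa$. They have unique zeros $\tau_\theta$ and $\bar\tau_\theta$ there, and

$$|\tau_\theta-\bar\tau_\theta|\le\ell:=\|e\|_\infty/\kappa .$$

From now on, a prime on a function denotes $\partial_t$.

*Step 2: representation and proof of (a).* Put $\Phi=c\,\zeta_Z\varphi$. We claim that

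$$\int\zeta_Z\varphi\,\big(\psi_\alpha(p)-\psi_\alpha(\bar p)\big)=\int_Q\int_0^1\int_{\tau_\theta}^{\bar\tau_\theta}\Phi\,dt\,d\theta\,dx',\tag{4}$$

$$\int\zeta_Z\varphi\,dm_\alpha(p)=\int_Q\int_0^1\frac{\Phi(\tau_\theta)}{g_\theta'(\tau_\theta)}\,d\theta\,dx'.\tag{5}$$

Identity (4) follows from (1). For $\alpha=0$, identity (5) is the formula for the surface integral over a graph.

For $\alpha>0$, the set $\{0\le p-\beta<\alpha c\}$ meets the line in $[\tau_0,\tau_1)$. On this interval, the Lipschitz function $w=(p-\beta)/(\alpha c)$ satisfies

$$w(\tau_\theta)=\theta,\qquad w'(t)=\frac{g_\theta'(t)}{\alpha c(t)}\Big|_{\theta=w(t)}\ge\frac{\kappa}{\alpha c(t)}\quad\text{for a.e. }t.$$

Thus $w$ is bi-Lipschitz there, and $g'_\theta(\tau_\theta)$ exists for almost every $\theta$. The substitution $\theta=w(t)$ gives (5) and removes the factor $1/\alpha$.

Since $\Phi$ vanishes at the ends of each line,

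$$M_0(x'):=\sup_t|\Phi|\le\int|\Phi'|\,dt.$$

The inner integrands in (4) and (5) are bounded by $\ell M_0$ and $M_0/\kappa$, also when absolute values are inserted. Integrating and summing over $Z$ proves (a).

*Step 3: proof of (b).* Fix $x'$ and $\theta$, and omit the index $\theta$. We have

$$e(\tau)=-\bar g(\tau)=\int_\tau^{\bar\tau}\bar g'(t)\,dt.$$

By (4), and by (5) applied to $e\varphi$, the quantity $\int\zeta_Z\varphi\,d\mathcal R$ is the integral over $Q\times(0,1)$ of

$$
I=\int_\tau^{\bar\tau}\Phi\,dt-\frac{\Phi(\tau)e(\tau)}{g'(\tau)}
=\int_\tau^{\bar\tau}\big(\Phi(t)-\Phi(\tau)\big)dt+\frac{\Phi(\tau)}{g'(\tau)}\int_\tau^{\bar\tau}\big(g'(\tau)-\bar g'(t)\big)dt .
$$

The first term on the right is at most $\ell^2M_1$ in modulus, where $M_1(x'):=\sup_t|\Phi'|\le\int|\Phi''|\,dt$.

For the second term, compare both derivatives with that of $\hat g=\hat p-\beta-\alpha\theta c$. For almost every $t$ between $\tau$ and $\bar\tau$,

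$$|g'(\tau)-\bar g'(t)|\le\|e\|_{\mathcal L}+2\|\bar p-\hat p\|_{\mathcal L}+\ell^{1-1/s}\|\hat g''\|_{L^s(-l,l)}.$$

Consequently,

$$|I|\le\ell^2M_1+\frac{\ell M_0}\kappa\Big(\|e\|_{\mathcal L}+2\|\bar p-\hat p\|_{\mathcal L}+\ell^{1-1/s}\|\hat g''\|_{L^s(-l,l)}\Big).$$

Since $s'\le q'$, we have $\|M_1\|_{L^1(Q)}+\|M_0\|_{L^{s'}(Q)}\le C\|\varphi\|_{W^{2,q'}}$. Hölder's inequality on $Q$ and summation over $Z$ give (b).

*Step 4: proof of (c).* By (1), it suffices to bound $\int|\varphi|\chi_{\{|\bar g_\theta|\le|\varphi|\}}$ uniformly in $\theta$. Outside $S$, the integrand is at most $\varphi^2/\kappa$. On a line in $Z$, let $M=\operatorname{ess\,sup}_t|\varphi|$. The set $\{|\bar g_\theta|\le M\}$ has length at most $2M/\kappa$, so the line contributes at most $2M^2/\kappa$. Now use either $M\le\|\varphi\|_\infty$ or $M^2\le C\int(\varphi^2+\varphi'^2)\,dt$, and integrate over $Q$. ∎

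The first estimate in Lemma 5(a) also controls the Newton system.

**Lemma 6.** *Let $m\ge0$ be a measure with $\int|\varphi|\,dm\le L\|\varphi\|_{W^{1,1}(\Omega)}$ for all $\varphi\in C^1(\bar\Omega)$. Then $T_md=d+K((K^\star d)\,m)$ is an isomorphism of $L^q$. The norms of $T_m$ and $T_m^{-1}$ are bounded by constants that depend on $m$ only through $L$.*

*Proof:* Let $B=T_m-I$. For $d,v\in L^q$,

$$|(Bd,v)|=\Big|\int K^\star d\,K^\star v\,dm\Big|\le CL\|K^\star d\|_{W^{1,q}}\|v\|_{q'}.$$

Hence $\|Bd\|_q\le CL\|K^\star d\|_{W^{1,q}}$, and $B$ is compact on $L^q$. Ehrling's lemma for $W^{2,q}\subset W^{1,q}\subset L^2$ yields

$$\|Bd\|_q\le\tfrac12\|d\|_q+C_L\|d\|_2.$$

Moreover, $(Bd,d)\ge0$ gives $\|d\|_2\le\|T_md\|_2\le C\|T_md\|_q$. Combining these estimates, we get $\|d\|_q\le C_L\|T_md\|_q$. Surjectivity follows from the Fredholm alternative. ∎

Step 2 of Algorithm 1 is equivalent to $T_m(y^{k+1}-y^k)=Y(\psi_\alpha(p^k))-y^k$ with $m=m_\alpha(p^k)$. For $\alpha>0$ it is always uniquely solvable, as we may take $L=1/\alpha$. For $\alpha=0$ it is uniquely solvable whenever $p^k$ is regular, by Lemma 5(a) with $p_*=p^k$.

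### 4.2. Application to $(\mathcal P_\alpha)$

We can now prove the main result.

**Theorem 7.** *Under the assumptions of Section 1, the following statements are equivalent.*

1. *Condition (R) holds.*
2. *There are $\alpha_0,\rho,C_0>0$ with $C_0\rho^{\gamma-1}\le\frac12$ such that, for all $\alpha\in[0,\alpha_0]$ and all $y\in L^q$ with $\|y-\bar y_\alpha\|_q\le\rho$, the step $N_\alpha(y)$ is defined and*
$$\|N_\alpha(y)-\bar y_\alpha\|_q\le C_0\|y-\bar y_\alpha\|_q^\gamma.\tag{6}$$
3. *There are $\rho>0$, $\vartheta\in(0,1)$ and a sequence of positive parameters $\alpha\to0$ along which*
$$\|N_\alpha(y)-\bar y_\alpha\|_q\le\vartheta\|y-\bar y_\alpha\|_q$$
*for all $y\in Y(L^q)$ with $\|y-\bar y_\alpha\|_q\le\rho$.*

*Proof:* We start with $1\Rightarrow2$. Let

$$d=y-\bar y_\alpha,\qquad p=P(y),\qquad e=p-\bar p_\alpha=-K^\star d,$$

so that $\|e\|_{\mathcal L}\le C\|d\|_q$. By Lemma 2(a), we can choose $\alpha_0$ and $\rho\le1$ so small that Lemma 5 applies with $p_*=\bar p_0$ and $\bar p=\bar p_\alpha$. By Lemma 6, the step is defined and $T_m^{-1}$ is uniformly bounded for $m=m_\alpha(p)$.

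Subtracting $\bar y_\alpha=Y(\psi_\alpha(\bar p_\alpha))$ from the Newton system gives

$$T_m\big(N_\alpha(y)-\bar y_\alpha\big)=K\mathcal R.\tag{7}$$

Apply Lemma 5(b) with $\hat p=\bar p_\alpha$, which is uniformly bounded in $W^{2,s}(\Omega')$ by Lemma 2(b). We obtain

$$\|K\mathcal R\|_q\le C\big(\|d\|_q^2+\|d\|_q^{2-1/s}\big)\le C\|d\|_q^\gamma.$$

This proves (6). Decreasing $\rho$ ensures $C_0\rho^{\gamma-1}\le\frac12$.

The implication $2\Rightarrow3$ is immediate. For $3\Rightarrow1$, suppose that statement 3 holds and (R) fails. We construct starting points whose error one Newton step cannot reduce.

We may assume that there is a critical point at level $+\beta$, the other case being symmetric. Let $g=\bar p_0-\beta$. The set $\{g=0,\ \nabla g=0\}$ is a nonempty compact subset of $\Omega$. Let $x_0$ be one of its boundary points, and let $B_r$ be the ball of radius $r$ about $x_0$. Then $g$ does not vanish identically on any $B_r$. For small $r$, define

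$$\mathcal C_r=\{d\in L^q:K^\star d=g\text{ on }B_r\}.$$

This closed affine set does not contain $0$. It contains $A^\star(\zeta_rg)$, where $\zeta_r\in C_c^\infty(B_{2r})$ equals one on $B_r$ and satisfies $|D^i\zeta_r|\le Cr^{-i}$ for $i\le2$. Hence $\mathcal C_r$ has an element $d_r$ of least norm $\delta_r>0$.

Since $g(x_0)=0$ and $\nabla g(x_0)=0$, Morrey's inequality gives

$$r^{-2}\|g\|_{L^q(B_{2r})}+r^{-1}\|\nabla g\|_{L^q(B_{2r})}\le C\|D^2g\|_{L^q(B_{2r})}.$$

It follows that

$$\delta_r\le C\|\zeta_rg\|_{W^{2,q}}\le C\|D^2g\|_{L^q(B_{2r})}\to0\qquad(r\to0).$$

Fix $r$ with $\delta_r<\rho$. The function $\tilde y_\alpha=\bar y_0+d_r-\frac\alpha2A^\star(\zeta_rb)$ satisfies $P(\tilde y_\alpha)=\beta+\alpha b/2$ on $B_r$. The set $Y(L^q)$ is dense in $L^q$, and $P:L^q\to C(\bar\Omega)$ is continuous. So there are $y_\alpha\in Y(L^q)$ with

$$\|y_\alpha-\tilde y_\alpha\|_q\le\alpha,\qquad\beta<P(y_\alpha)<\beta+\alpha b\ \text{ on }B_r.\tag{8}$$

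By Lemma 2(a), $\|y_\alpha-\bar y_\alpha\|_q\to\delta_r$. Statement 3 now shows that a subsequence of $y_\alpha^+=N_\alpha(y_\alpha)$ converges weakly in $L^q$ to some $y^+$ with

$$\|y^+-\bar y_0\|_q\le\vartheta\delta_r.$$

By (8), the new control satisfies $\alpha u_\alpha^+=P(y_\alpha^+)-\beta$ on $B_r$. For $\varphi\in C_c^\infty(B_r)$, the state equation therefore gives

$$\int(P(y_\alpha^+)-\beta)\varphi=\alpha\big[(y_\alpha^+,A^\star\varphi)-(f,\varphi)\big]\to0.$$

Thus $P(y^+)=\beta$ on $B_r$, which means $y^+-\bar y_0\in\mathcal C_r$. This implies $\delta_r\le\vartheta\delta_r$, a contradiction. ∎

The implication $3\Rightarrow1$ concerns one-step contraction of the states. It does not assert that the iteration diverges when (R) fails. We next turn to the controls.

**Corollary 8.** *Assume (R), $0\le\alpha\le\alpha_0$ and $\|y^0-\bar y_\alpha\|_q\le\rho$. Then*
$$\|y^k-\bar y_\alpha\|_q+\|p^k-\bar p_\alpha\|_{W^{2,q}}+\|\psi_\alpha(p^k)-\bar u_\alpha\|_1\le C\,2^{-\gamma^k}.$$
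*If $\alpha>0$, then also*
$$\|u^{k+1}-\bar u_\alpha\|_1+\alpha\|u^{k+1}-\bar u_\alpha\|_\infty\le C\,2^{-\gamma^k}.$$

*Proof:* The iterates stay in the ball. The numbers $E_k=C_0^{1/(\gamma-1)}\|y^k-\bar y_\alpha\|_q$ satisfy $E_0\le\frac12$ and $E_{k+1}\le E_k^\gamma$. This gives the bounds for states and adjoint states. The $L^1$-bounds follow from the formula for $u^{k+1}$ and Lemma 5(a) with $\varphi=1$. For the last bound, both the Lipschitz constant of $\psi_\alpha$ and the density of $m_\alpha$ are at most $1/\alpha$. ∎

For $n\le4$ we have $H^2\subset L^q$. The starting condition then holds for all $u^0$ in an $L^2$-ball around $\bar u_\alpha$ of $\alpha$-independent radius. By (3), the same is true in every dimension for $u^0\in U_{ad}$.

Strict complementarity extends the uniformity to all parameters.

**Corollary 9.** *Assume (R). Assume also that, for every $\alpha\ge\alpha_0$, the set where $\bar p_\alpha\in\{\beta,\ \beta+\alpha b,\ -\beta,\ -\beta+\alpha a\}$ is null. Then*
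$$\|N_\alpha(y)-\bar y_\alpha\|_q=o(\|y-\bar y_\alpha\|_q)\quad\text{as }\|y-\bar y_\alpha\|_q\to0,$$
*uniformly in $\alpha\in[0,\infty)$.*

*Proof:* Only $\alpha\ge\alpha_0$ remains, and there Lemma 6 applies with $L=1/\alpha_0$. Let $S_\alpha(t)$ be the set where $\bar p_\alpha$ is within $t$ of one of the four values. The remainder in (7) vanishes outside $S_\alpha(\|e\|_\infty)$ and is bounded by $2\|e\|_\infty/\alpha$. It therefore suffices to show

$$\sup_{\alpha\ge\alpha_0}\alpha^{-1}|S_\alpha(t)|^{1/q}\to0\qquad(t\to0).$$

Otherwise there are $t_i\to0$ and a bounded sequence $\alpha_i$ with $|S_{\alpha_i}(t_i)|$ bounded away from zero. We may assume $\alpha_i\to\alpha_*$. By Lemma 2(a), $S_{\alpha_i}(t_i)\subset S_{\alpha_*}(\tilde t_i)$ for some $\tilde t_i\to0$. This contradicts $|S_{\alpha_*}(0)|=0$. ∎

### 4.3. Uniformity in the mesh size

In a variational discretization [9, 10], $K$ is replaced by an approximation $K_h\in\mathcal L(L^2,L^2)$, and the controls are not discretized. We replace $K$ and $K^\star$ by $K_h$ and $K_h^\star$ in the problem and in Algorithm 1, and mark the resulting objects by an index $h$.

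Assume (R), and take $\Omega'$ as in Section 4.1 with $p_*=\bar p_0$. We suppose that $E_h=K_h^\star-K^\star$ maps $L^q$ into $\mathcal L$ and satisfies, for $v\in L^q$,

$$\|E_hv\|_{\mathcal L}\le\varepsilon_h\|v\|_q,\qquad\|E_hv\|_{q'}+\|\nabla E_hv\|_{L^{q'}(\Omega')}\le\varepsilon_h\|v\|_{q'}.\tag{9}$$

Estimates of this type, with $\varepsilon_h$ a positive power of $h$, are classical for finite elements on quasi-uniform meshes; compare [2, Chapter 8]. Here (9) is a hypothesis.

**Theorem 10.** *Assume (R) and (9). There are $\alpha_0,\varepsilon_0,\rho,C>0$, independent of $h$, such that*
$$\|N_{\alpha,h}(y)-\bar y_{\alpha,h}\|_q\le C\big(\varepsilon_h+\|y-\bar y_{\alpha,h}\|_q^{\gamma-1}\big)\|y-\bar y_{\alpha,h}\|_q$$
*whenever $0<\alpha\le\alpha_0$, $\varepsilon_h\le\varepsilon_0$ and $\|y-\bar y_{\alpha,h}\|_q\le\rho$. No relation between $h$ and $\alpha$ is required.*

*Proof:* By duality, (9) gives $\|(K_h-K)u\|_q\le\varepsilon_h\|u\|_q$. The discrete functional thus differs from $J_0$ by at most $C(\alpha+\varepsilon_h)$ on $U_{ad}$. By Lemma 2, $\hat p=P(Y(\bar u_{\alpha,h}))$ is uniformly bounded in $W^{2,s}(\Omega')$, and

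$$\|\hat p-\bar p_0\|_{\mathcal L}\le C(\alpha+\varepsilon_h)^{1/q}.$$

Furthermore,

$$\bar p_{\alpha,h}-\hat p=E_h(y_d-\bar y_{\alpha,h})-K^\star(K_h-K)(\bar u_{\alpha,h}+f),$$

and this function has $\mathcal L$-norm at most $C\varepsilon_h$.

Let $d=y-\bar y_{\alpha,h}$ and $e=-K_h^\star d$, so that $\|e\|_{\mathcal L}\le C\|d\|_q$. For small $\alpha_0,\varepsilon_0,\rho$, Lemma 5 applies to $\bar p=\bar p_{\alpha,h}$ and $p=\bar p+e$. With $m=m_\alpha(p)$, the analogue of (7) is

$$T_{m,h}(N_{\alpha,h}(y)-\bar y_{\alpha,h})=K_h\mathcal R.$$

For $v,w\in L^q$, Lemma 5(a) and (9) give

$$|((T_{m,h}-T_m)w,v)|=\Big|\int\big(E_hw\,K_h^\star v+K^\star w\,E_hv\big)\,dm\Big|\le C\varepsilon_h\|w\|_q\|v\|_{q'}.$$

By Lemma 6 and a Neumann series, $T_{m,h}^{-1}$ is uniformly bounded on $L^q$ for small $\varepsilon_0$.

Finally, write $(K_h\mathcal R,v)=\int K^\star v\,d\mathcal R+\int E_hv\,d\mathcal R$. Lemma 5(b) bounds the first term by $C\|d\|_q(\varepsilon_h+\|d\|_q^{\gamma-1})\|v\|_{q'}$. Lemma 5(a) bounds the second by $C\varepsilon_h\|d\|_q\|v\|_{q'}$. The assertion follows. ∎

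### 4.4. Arbitrary starting points

To reach the region of fast convergence, we use generalized conditional gradient steps [1, 11] as a safeguard. Fix an integer $\nu\ge1$. If $H_0^1\subset L^q$, take $\nu=1$; this covers $n\le2$, and $n=3$ with $q\le6$. Otherwise choose $\nu$ with $\gamma^{\nu-1}\ge q/2$.

**Algorithm 2** (safeguarded Newton method).

1. Choose $u^0\in U_{ad}$ and set $k=0$.
2. Compute $v^k=\psi_\alpha(P(Y(u^k)))$ and $w^k=u^k+\frac2{k+2}(v^k-u^k)$.
3. Compute $z^k=\psi_\alpha(P(N_\alpha^\nu(Y(u^k))))$. If $\alpha=0$ and one of these $\nu$ Newton steps is undefined, set $z^k=u^k$.
4. Let $u^{k+1}$ minimize $J_\alpha$ over $\{u^k,w^k,z^k\}$. Increase $k$ by one and go to Step 2.

**Theorem 11.** *Let $\Delta_k=J_\alpha(u^k)-J_\alpha(\bar u_\alpha)$, and let $\Lambda$ be the $L^2$-diameter of $Y(U_{ad})$.*

*(a) For all $\alpha\ge0$ and $k\ge1$, with or without (R), we have $\Delta_k\le2\Lambda^2/(k+2)$.*

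*(b) Assume (R). There are $\alpha_0,k_0,C$ such that, for all $\alpha\in[0,\alpha_0]$, all $u^0\in U_{ad}$ and all $k\ge k_0$,*
$$\Delta_{k+1}\le C\Delta_k^\gamma,\qquad\Delta_k+\|u^k-\bar u_\alpha\|_1^2+\|Y(u^k)-\bar y_\alpha\|_{H^1}^2\le C\,2^{-\gamma^{k-k_0}}.$$

*Proof:* Part (a) is the standard conditional gradient estimate. With $p=P(Y(u^k))$, the maximizing property of $v^k$ and convexity give

$$\int j_\alpha(v^k)-j_\alpha(u^k)-p(v^k-u^k)\le\int j_\alpha(\bar u_\alpha)-j_\alpha(u^k)-p(\bar u_\alpha-u^k)\le-\Delta_k.$$

Hence $\Delta_{k+1}\le(1-t_k)\Delta_k+t_k^2\Lambda^2/2$ with $t_k=2/(k+2)$, and (a) follows by induction.

For (b), we first derive a growth estimate. Its $L^1$-part is familiar from bang-bang control [4]. Let $u\in U_{ad}$ and $v=\psi_\alpha(\bar p_\alpha+\varphi)$. The maximizing properties of $v$ and $\bar u_\alpha$, followed by Lemma 5(c), give

$$(\varphi,u-\bar u_\alpha)\le D_\alpha(u)+(\varphi,v-\bar u_\alpha)\le D_\alpha(u)+C\|\varphi\|_V^2.$$

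Optimizing over $\varphi\in L^\infty$ and over $\varphi\in H_0^1$ bounds the squared $L^1$- and $H^{-1}$-norms of $u-\bar u_\alpha$ by $CD_\alpha(u)$. Thus

$$\|u-\bar u_\alpha\|_1^2+\|Y(u)-\bar y_\alpha\|_{H^1}^2\le CD_\alpha(u).\tag{10}$$

Next, let $y\in L^q$, $z=\psi_\alpha(P(y))$ and $e=P(y)-\bar p_\alpha$. The maximizing property of $z$ and Lemma 5(c) give $D_\alpha(z)\le(e,z-\bar u_\alpha)\le C\|e\|_\infty^2$. With (2) and (10), we obtain

$$J_\alpha(z)-J_\alpha(\bar u_\alpha)\le C\|y-\bar y_\alpha\|_q^2.\tag{11}$$

By (2), (3) and (10), we also have $\|Y(u^k)-\bar y_\alpha\|_q\le C\Delta_k^\lambda$. Here $\lambda=1/2$ if $H_0^1\subset L^q$, and $\lambda=1/q$ otherwise. By (a), this error is at most $\rho$ from some index on, and that index is independent of $\alpha$ and $u^0$. From then on, (6) and (11) yield

$$\Delta_{k+1}\le C\Delta_k^{2\lambda\gamma^\nu}\le C_1\Delta_k^\gamma,$$

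since $2\lambda\gamma^{\nu-1}\ge1$.

Using (a) again, choose $k_0$ beyond this index such that $C_1^{1/(\gamma-1)}\Delta_{k_0}\le\frac12$ for all $\alpha$ and $u^0$. Iterating the last estimate and applying (10) completes the proof. ∎

## 5. Examples

We close with two analytic examples, one for the order in Theorem 7 and one for condition (R).

**Example 1** (the orders are sharp). Let $\Omega=(-1,1)$, $A=-d^2/dx^2$, $f=0$, $b=-a=1$ and $1-1/q<\lambda\le1$. Choose a regular function $p$, smooth away from $0$, with

$$p(x)=\beta+x+|x|^{1+\lambda}\quad\text{near }0.$$

Put $y_d=A^\star p+Y(\psi_0(p))$. Then $\bar p_0=p$ by Theorem 1. We have $y_d\in L^q$, and $y_d\in C^1(\bar\Omega)$ if $\lambda=1$.

Let $\zeta$ be a smooth cut-off function with small support that equals one near $0$, and take $y=\bar y_0+\varepsilon A^\star\zeta$. Then $e=-\varepsilon\zeta$. For small $\varepsilon>0$, the switching point moves from $0$ to the solution $\tau>0$ of $\tau+\tau^{1+\lambda}=\varepsilon$. For $\alpha=0$ we find

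$$(K\mathcal R,A^\star\zeta)=\int\zeta\,d\mathcal R=-\tau+\frac{\varepsilon}{1+(1+\lambda)\tau^\lambda}=-\frac{\lambda\tau^{1+\lambda}}{1+(1+\lambda)\tau^\lambda}.$$

Since $T_m$ is uniformly bounded, (7) gives $\|N_0(y)-\bar y_0\|_q\ge c\|y-\bar y_0\|_q^{1+\lambda}$ for some $c>0$. The choice $\lambda=1$ shows that the exponent $2$ in (6) cannot be increased for Hölder continuous desired states. Taking $\lambda$ close to $1-1/q$ shows the same for the exponent $2-1/q$ and desired states in $L^q$.

**Example 2** (the threshold of total sparsity). Let $\beta=\|P(Y(0))\|_\infty>0$, the threshold in [12, Lemma 4]. By Theorem 1, $\bar u_\alpha=0$ for every $\alpha\ge0$. However, $|\bar p_0|$ attains the value $\beta$ at an interior maximum, so (R) fails. By Theorem 7, Algorithm 1 is not a uniform local contraction, although the solution does not depend on $\alpha$.

If $n\ge2$ and the maxima of $|\bar p_0|$ at level $\beta$ are nondegenerate, then $|\{||\bar p_0|-\beta|\le t\}|\le Ct$ for all $t>0$. This measure condition is the usual hypothesis for regularization error estimates [16]. It therefore cannot replace (R) in Theorem 7.

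## References

[1] K. Bredies, D. A. Lorenz, and P. Maass. A generalized conditional gradient method and its connection to an iterative shrinkage method. *Comput. Optim. Appl.*, 42:173–193, 2009.

[2] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, third edition, 2008.

[3] E. Casas and M. Mateos. Convergence analysis of the semismooth Newton method for sparse control problems governed by semilinear elliptic equations. *SIAM J. Control Optim.*, 62, 2024.

[4] E. Casas, D. Wachsmuth, and G. Wachsmuth. Sufficient second-order conditions for bang-bang control problems. *SIAM J. Control Optim.*, 55:3066–3090, 2017.

[5] K. Deckelnick and M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.*, 51:931–939, 2012.

[6] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, second edition, 1983.

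[7] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, 13:865–888, 2003.

[8] M. Hintermüller and M. Ulbrich. A mesh-independence result for semismooth Newton methods. *Math. Program.*, 101:151–184, 2004.

[9] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30:45–61, 2005.

[10] M. Hinze and M. Vierling. The semi-smooth Newton method for variationally discretized control constrained elliptic optimal control problems; implementation, convergence and globalization. *Optim. Methods Softw.*, 27:933–950, 2012. See also the earlier version, arXiv:0912.0488.

[11] K. Kunisch and D. Walter. On fast convergence rates for generalized conditional gradient methods with backtracking stepsize. *Numer. Algebra Control Optim.*, 14, 2024.

[12] G. Stadler. Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. *Comput. Optim. Appl.*, 44:159–181, 2009. Numbering refers to Preprint 06–42, Universidade de Coimbra.

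[13] M. Ulbrich. Semismooth Newton methods for operator equations in function spaces. *SIAM J. Optim.*, 13:805–842, 2003.

[14] D. Wachsmuth. A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612, 2025.

[15] D. Wachsmuth and G. Wachsmuth. Continuous differentiability of the signum function and Newton's method for bang-bang control. arXiv:2509.24829, 2025.

[16] G. Wachsmuth and D. Wachsmuth. Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM Control Optim. Calc. Var.*, 17:858–886, 2011.
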